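\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}

\title{\bf\Large Classifying the Selection-Free, Horizon-Consistent Rules\\
for Combining Experimental and Observational Data\\ on Long-Term Causal Effects}
\author{Claude}
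\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short experiment and a confounded observational study identify a long-term causal effect only under a further assumption. Several have been proposed, and we ask what others there could be. We consider rules that, within a treatment arm and a covariate stratum, convert the observational law of the two outcomes and the experimental law of the short-term outcome into a counterfactual law of the long-term outcome. We require that the rule follow from an outcome model that is chosen from the observational law, leaves selection unrestricted, and accommodates every experimental result; that it give the same answer in one step or two when three waves form a Markov chain; and that it be continuous in the dependence between the outcomes. For outcomes of any dimension whose laws are nonatomic and mutually equivalent, we prove that these rules are exactly latent unconfoundedness and a family of equi-confounding rules. For real outcomes with positive densities, invariance under increasing recodings leaves three: no correction, latent unconfoundedness, and quantile-quantile equi-confounding. We then allow refutable assumptions, for outcomes with $k\ge3$ categories and formulas that are rational in the observational law and linear in the experimental law. Under analogous selection and horizon conditions, the only additional type is control outcome calibration. Finally, we add a $k$-level auxiliary variable whose labels are immaterial and which must be ignored when it is independent of the long-term outcome given the short-term one. With the Markov condition taken given this variable, the only such formula that uses it is proximal data fusion.
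\end{abstract}

\section{Introduction}
\label{sec:intro}

Experiments often end before the outcome that motivated them can be measured. Observational records may contain that outcome, but they do not explain why some units were treated. When a short-term outcome appears in both sources, the experiment reveals how selection has distorted it. The remaining problem is to translate this distortion into a statement about the long-term outcome.

\citet{athey2020} make the translation by assuming latent unconfoundedness: the short-term potential outcome accounts for all confounding of the long-term one. \citet{ghassami2022} point out that this essentially forbids a confounder from acting directly on the long-term outcome. They develop alternatives based on equi-confounding, on a bespoke instrument, and on a proxy of the confounder. The choice matters. In their study of class size, the estimates run from about $-25$ to about $88$ points, and their paper ends with the question of which strategy to adopt. That question presupposes another: \emph{are the known strategies a few examples among many, or do they exhaust the possibilities?}

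We answer it for rules that treat each arm and covariate stratum separately, return an entire counterfactual law, and have two properties shared by the standard proposals. A rule is \emph{selection-free} if it is justified by a model for the outcomes alone, so that it stays correct however units select into treatment on the confounder. It is \emph{horizon-consistent} if extrapolating through an intermediate wave agrees with extrapolating directly whenever the three waves form a Markov chain in the observational arm.

Our main result concerns continuous outcomes of any dimension, with mutually equivalent laws. Here we ask that one outcome model, chosen from the observational law, accommodate every experimental result, and that the rule be continuous in the dependence between the outcomes. Theorem~\ref{thm:main} shows that a selection-free, horizon-consistent rule must then use all of that dependence or none of it. In the first case it is the latent unconfoundedness formula. In the second it is an equi-confounding rule, specified by a score and a group of transformations. No ordering, smoothness or invariance is assumed. If the outcomes are real and the answer must respect increasing recodings, the only nontrivial equi-confounding rule is the quantile-quantile rule of \citet{ghassami2022}.

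Our second result admits assumptions that the data can refute, such as those leading to matrix inversion. For outcomes with $k\ge3$ categories, we study formulas that are rational in the observational law and linear in the experimental law. Under the corresponding selection and horizon conditions, one further type appears, the control outcome calibration of \citet{tchetgen2014} (Theorem~\ref{thm:cat}). Our third result adds a $k$-level auxiliary variable and conditions the Markov property on it. Suppose its labels do not matter, and it is ignored when it says nothing about the long-term outcome beyond the short-term one. Then the only such formula that uses it is proximal data fusion (Theorem~\ref{thm:proxy}).

Earlier work mostly proposes or compares particular assumptions. \citet{imbens2022} and \citet{kawato2026} obtain identification from additional short-term measurements. \citet{ding2019} and \citet{park2024} give conditions under which regression adjustment and equal-bias adjustment bracket the truth. \citet{torous2021} extend changes-in-changes to vectors, \citet{sun2025} base it on a distributional bridge that holds given the confounder, and \citet{schindl2026} arrange parallel-trends restrictions in a spectrum. Closest in spirit are \citet{ghanem2022}, who ask when parallel trends survives unrestricted selection, and \citet{roth2023}, who ask when it survives monotone recoding. We borrow both requirements, but treat the identifying formula itself as the unknown. We know of no earlier classification of this kind.

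Section~\ref{sec:desc} states the problem, and Section~\ref{sec:existing} writes existing approaches as rules. Sections~\ref{sec:cont}, \ref{sec:cat} and \ref{sec:proxy} contain the three classifications. Section~\ref{sec:conc} discusses their consequences and limits. Proofs are collected in the Supplementary Materials.

\section{Problem Description}
\label{sec:desc}

We use the setting of \citet{ghassami2022}. There are a binary treatment $A$, covariates $X$, latent confounders $U$, a short-term outcome $M$ and a long-term outcome $Y$, with potential values $M^{(a)}$ and $Y^{(a)}$. The observational domain $G=O$ records $(X,A,M,Y)$, and the experimental domain $G=E$ records $(X,A,M)$. Besides consistency and positivity, we maintain their exchangeability conditions.

\begin{assumption}[Exchangeability]
\label{as:exch}
For $a\in\{0,1\}$, the pair $(M^{(a)},Y^{(a)})$ is independent of $A$ given $(X,U,G)$, of $A$ given $(X,G=E)$, and of $G$ given $X$.
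\end{assumption}

Fix an arm $a$ and a covariate value $x$, and define
\begin{align*}
P&=\text{law of }(M,Y)\text{ given }A=a,\ X=x,\ G=O,\\
Q&=\text{law of }M\text{ given }A=a,\ X=x,\ G=E,\\
R&=\text{law of }Y^{(a)}\text{ given }X=x,\ G=O.
\end{align*}
The marginals of $P$ are denoted by $\mu=P_M$ and $\nu=P_Y$. The data reveal $P$ and $Q$, and the target is $R$. Knowing $R$ for all $a$ and $x$ gives both of the usual parameters,
\[
\theta_{\mathrm{ATE}}=\E[Y^{(1)}-Y^{(0)}\mid G=O],\qquad
\theta_{\mathrm{ETT}}=\frac{\E[Y\mid G=O]-\E[Y^{(0)}\mid G=O]}{p(A=1\mid G=O)}.
\]

Let $P_u$ be the law of $(M^{(a)},Y^{(a)})$ given $U=u$, $X=x$, $G=O$. Let $\pi^*$ be the law of $U$ given $X=x$, $G=O$, and let $\pi$ be its law given also $A=a$. By Assumption~\ref{as:exch},
\begin{equation}
\label{eq:mix}
P=\int P_u\,\pi(du),\qquad\text{and $Q,R$ are the marginals of}\qquad P^*=\int P_u\,\pi^*(du).
\end{equation}
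Thus the arm and the population are two mixtures of the same laws. The family $(P_u)$ is the outcome mechanism, and selection affects only the mixing weights.

The same problem arises in two-period difference-in-differences. There, $P$ is the joint law of the two periods among controls, $Q$ is the first-period law among the treated, and $R$ is their untreated second-period law. Our results apply to that reading unchanged.

\section{Existing Approaches as Fusion Rules}
\label{sec:existing}

In this section and the next, outcomes are coded in a Polish space $\cS$ with a nonatomic Borel probability measure $\lambda$. Let $\cD$ be the set of laws having the same null sets as $\lambda$. The leading case is the set of all laws on $\R^p$ with an almost everywhere positive density. Let $\cP$ be the set of laws on $\cS\times\cS$ with both marginals in $\cD$. We write $T_\#Q$ for the image of $Q$ under a map $T$, and $QH=\int H(m,\cdot)\,Q(dm)$ for its image under a Markov kernel $H$.

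\begin{definition}
A \emph{fusion rule} is a map $\Phi:\cP\times\cD\to\cD$. It reports $\Phi(P,Q)$ as the value of $R$.
\end{definition}

\begin{example}[No correction]
Ignoring the experiment gives $\Phi(P,Q)=\nu$.
\end{example}

\begin{example}[Latent unconfoundedness]
\label{ex:lu}
The rule of \citet{athey2020} is
\[
\Phi(P,Q)=\int P(Y\in\cdot\mid M=m)\,Q(dm).
\]
It is correct when all the $P_u$ have the same conditional law of $Y$ given $M$. In a panel it is adjustment for the lagged outcome.
\end{example}

\begin{example}[Quantile-quantile equi-confounding]
\label{ex:qq}
For real outcomes, the rule of \citet{ghassami2022} is
\[
\Phi(P,Q)=(F_\nu^{-1}\circ F_\mu)_\#Q,
\]
where $F_\mu,F_\nu$ are distribution functions. It is correct when one increasing map carries the law of $M$ to the law of $Y$ under every $P_u$. In a panel it is the changes-in-changes formula of \citet{athey2006}.
\end{example}

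\section{Classification 1: Continuous Outcomes}
\label{sec:cont}

In each example, the assumption places all the $P_u$ in one convex set. By \eqref{eq:mix}, $P$ and $P^*$ then lie in that set whatever the selection mechanism. Our first requirement retains only this feature, together with the fact that no experimental result contradicts these assumptions.

\begin{assumption}[Selection-Free Rule]
\label{as:sel}
Every $P\in\cP$ belongs to a convex set $\cC\subset\cP$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item $\Phi(P',P''_M)=P''_Y$ for all $P',P''\in\cC$;
\item every $Q\in\cD$ is the $M$-marginal of some member of $\cC$.
\end{enumerate}
\end{assumption}

\noindent{\bf Discussion of Assumption~\ref{as:sel}.}
Part (i) says that the rule is correct when any member of $\cC$ plays the arm and any other plays the population. Part (ii) says that any short-term distortion can be explained by selection within $\cC$. To see how this arises, consider a model stating that all latent strata share an unknown link $\vartheta$ between the outcomes, of any form or dimension. Let $\cC_\vartheta$ be the set of mixtures of laws with link $\vartheta$. Suppose that $P$ determines $\vartheta$, that the model can generate every pair $(P,Q)$, and that it identifies $R$. Its identifying formula then satisfies Assumption~\ref{as:sel} with $\cC=\cC_\vartheta$.

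\medskip
Now let $M'$ be an outcome measured between $M$ and $Y$. An analyst can apply a rule from $M$ to $Y$, or first from $M$ to $M'$ and then from $M'$ to $Y$. We require agreement only when $M'$ screens off $M$. For $P,P'\in\cP$ with $P_Y=P'_M$, let $P*P'$ be the law of $(M,Y)$ when $(M,M')\sim P$, $(M',Y)\sim P'$ and $M\independent Y\mid M'$. This is the Markov product of \citet{darsow1992}.

\begin{assumption}[Horizon Consistency]
\label{as:hor}
Whenever $P_Y=P'_M$, we have $\Phi(P*P',Q)=\Phi\big(P',\Phi(P,Q)\big)$ for all $Q\in\cD$.
\end{assumption}

\begin{assumption}[Continuity]
\label{as:cont}
For fixed $\mu,\nu,Q\in\cD$, the map $P\mapsto\Phi(P,Q)$ is continuous, with respect to weak convergence, on the laws $P$ with marginals $\mu$ and $\nu$.
\end{assumption}

The first requirement already forces the rule to operate through a bridge, even though there is no proxy.

\begin{proposition}
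\label{prop:bridge}
Under Assumption~\ref{as:sel}, for each $P$ there is a Markov kernel $H_P$, unique up to $\lambda$-null sets, such that $\Phi(P,Q)=QH_P$ for all $Q\in\cD$. Every $P'$ in the associated set $\cC$ satisfies $H_{P'}=H_P$ and $P'_MH_P=P'_Y$.
\end{proposition}

To state which bridges can occur, we need a general form of Example~\ref{ex:qq}.

\begin{definition}
\label{def:equi}
Let $s$ be a measurable map from $\cS$ to a standard Borel space, called the \emph{score}. Let $\cG$ be a group of invertible transformations of that space which preserve the null sets of $s_\#\lambda$, with maps identified when they agree almost everywhere. Suppose that for all $\mu,\nu\in\cD$, exactly one $T_{\mu\nu}\in\cG$ carries $s_\#\mu$ to $s_\#\nu$. The \emph{equi-confounding rule} of $(s,\cG)$ is $\Phi(P,Q)=QH_{\mu\nu}$, where
\begin{equation}
\label{eq:equi}
H_{\mu\nu}(m,\cdot)=\nu\big(\cdot\mid s=T_{\mu\nu}(s(m))\big).
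\end{equation}
\end{definition}

Such a rule posits that the transformation matching the two scores in the arm also matches them in the population, and that $Y$ is unconfounded given its own score. A constant score gives no correction. The identity score with increasing maps gives Example~\ref{ex:qq}. On $\R^p$, one may use increasing triangular maps, as in \citet{rosenblatt1952}. We can now state the main result.

\begin{theorem}
\label{thm:main}
A fusion rule satisfies Assumptions~\ref{as:sel}--\ref{as:cont} if and only if it is either
\begin{enumerate}[label=(\alph*),nosep]
\item the latent unconfoundedness rule, or
\item an equi-confounding rule in the sense of Definition~\ref{def:equi}.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:bridge}, the theorem also determines the underlying assumptions. In case (a), all laws in $\cC$ share the conditional law of $Y$ given $M$. In case (b), all of them satisfy $P'_Y=P'_MH_{\mu\nu}$ for one kernel of the form \eqref{eq:equi}. Hence, among the rules considered here, any rule that allows $U$ to affect $Y$ given $M$ is an equi-confounding rule.

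Test scores and many other outcomes have no natural units. Call $\Phi$ \emph{invariant} under a bijection $g$ if replacing $Y$ by $g(Y)$ in $P$ replaces $\Phi(P,Q)$ by $g_\#\Phi(P,Q)$. A \emph{recoding} is a Borel bijection of $\cS$ which, together with its inverse, preserves $\lambda$-null sets.

\begin{corollary}
\label{cor:ord}
Let $\Phi$ satisfy Assumptions~\ref{as:sel}--\ref{as:cont}.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $\cS=\R$, with $\lambda$ equivalent to Lebesgue measure. Then $\Phi$ is invariant under all increasing recodings if and only if it is no correction, latent unconfoundedness, or quantile-quantile equi-confounding.
\item For any $\cS$, the rule $\Phi$ is invariant under all recodings if and only if it is no correction or latent unconfoundedness.
\end{enumerate}
\end{corollary}

\begin{remark}
Neither substantive requirement can be dropped, even from Corollary~\ref{cor:ord}(a). Transporting $Q$ by the decreasing map $F_\nu^{-1}\circ(1-F_\mu)$ satisfies everything except Assumption~\ref{as:hor}. Replacing the two ranks $(v,w)$ in $P$ by $(1-v,1-w)$, and then applying Example~\ref{ex:lu}, satisfies everything except Assumption~\ref{as:sel}. We do not know whether Assumption~\ref{as:cont} can be dropped.
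\end{remark}

\begin{remark}
\label{rmk:dense}
Given Assumption~\ref{as:cont}, it suffices to impose Assumptions~\ref{as:sel} and \ref{as:hor} at laws $P,P'$ with positive joint densities relative to $\lambda\otimes\lambda$.
\end{remark}

\section{Classification 2: Categorical Outcomes and Refutable Assumptions}
\label{sec:cat}

Some methods solve an equation for the bridge. Its solution need not be a Markov kernel, and some experimental results then refute the model. To include such methods, let $M$ and $Y$ take values in $\{1,\dots,k\}$, and write laws as row vectors.

\begin{definition}
\label{def:rat}
A \emph{rational rule} reports $R=QH(P)$, where $H(P)$ is a $k\times k$ matrix of real rational functions of the cell probabilities of $P$, with unit row sums and $\mu H(P)=\nu$.
\end{definition}

The entries of the bridge $H$ may be negative, and $H$ may be undefined on a proper algebraic set. Any finite sequence of marginalizations, conditionings, matrix products and inversions produces rational functions. The two requirements now read as follows. Both refer to positive laws at which $H$ is defined.

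\begin{assumption}[Pooling]
\label{as:pool}
If finitely many laws have the same bridge, then so do their mixtures.
\end{assumption}

\begin{assumption}[Horizon Consistency of the Bridge]
\label{as:horcat}
If $M\independent Y\mid M'$, then $H(P_{MY})=H(P_{MM'})H(P_{M'Y})$.
\end{assumption}

Pooling is the selection-free requirement of this section. If all latent strata have the bridge $H_0$, the arm has that bridge whatever the selection mechanism, and \eqref{eq:mix} gives $R=QH_0$. Convexity of level sets has a related role in the theory of elicitation \citep{gneiting2011}.

Put $d=k-1$. In part (c) below, and in the proofs, a law is represented by its first $d$ probabilities.

\begin{theorem}
\label{thm:cat}
Let $k\ge3$. A rational rule satisfying Assumptions~\ref{as:pool} and \ref{as:horcat} is one of the following.
\begin{enumerate}[label=(\alph*),nosep]
\item Latent unconfoundedness: $H=[P(Y=y\mid M=m)]_{m,y}$.
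\item Control outcome calibration: $H=\big([P(M=m\mid Y=y)]_{y,m}\big)^{-1}$.
\item A linear equi-confounding rule: for some $0\le r\le d$,
\[
R-\nu=(Q-\mu)L(\mu)K(\nu),
\]
where $L$ and $K$ are rational matrix functions of sizes $d\times r$ and $r\times d$, with $K(\mu)L(\mu)=I_r$.
\end{enumerate}
Rules (a) and (b), and rules (c) with constant $L$ and $K$, satisfy both assumptions.
\end{theorem}

Rule (b) is correct when selection is independent of $M^{(a)}$ given $Y^{(a)}$, which is the idea of \citet{tchetgen2014}. Rule (c) implies
\[
(R-\nu)L(\nu)=(Q-\mu)L(\mu),
\]
so it equates the additive biases of $r$ scores of the two outcomes. With $r=1$ and $L$ listing the numerical values of the categories relative to the last, this is the additive equi-confounding of \citet{ghassami2022}. With $r=0$ there is no correction. We do not claim that every nonconstant pair $(L,K)$ satisfies pooling.

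\section{Classification 3: Rules That Use an Auxiliary Variable}
\label{sec:proxy}

Suppose that the observational study also records $Z\in\{1,\dots,k\}$. No causal role is assigned to $Z$ in advance. Definition~\ref{def:rat} and Assumption~\ref{as:pool} carry over, with $P$ now the law of $(Z,M,Y)$. Write
\[
J=[P(Z=z,M=m)]_{z,m},\qquad J'=[P(Z=z,Y=y)]_{z,y}.
\]
The outcome bridge equation of \citet{ghassami2022}, which builds on \citet{miao2018}, reads $JH=J'$ when applied to each category of $Y$. The proximal data fusion rule is therefore $H=J^{-1}J'$.

\begin{assumption}[Use of the Auxiliary Variable]
\label{as:aux}
~
\begin{enumerate}[label=(\roman*),nosep]
\item If $M\independent Y\mid(M',Z)$, then $H(P_{ZMY})=H(P_{ZMM'})H(P_{ZM'Y})$.
\item Permuting the labels of $Z$ does not change $H$.
\item Two laws that satisfy $Z\independent Y\mid M$ and have the same $(M,Y)$-marginal have the same bridge.
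\end{enumerate}
\end{assumption}

\begin{theorem}
\label{thm:proxy}
Let $k\ge3$, and let a rational rule satisfy Assumptions~\ref{as:pool} and \ref{as:aux}(i)--(ii).
\begin{enumerate}[label=(\alph*),nosep]
\item The bridge depends on $P$ only through $J$ and $J'$.
\item If Assumption~\ref{as:aux}(iii) also holds, then either $H=J^{-1}J'$, or the rule ignores $Z$ and has the form in Theorem~\ref{thm:cat}(c).
\end{enumerate}
The proximal rule satisfies Assumptions~\ref{as:pool} and \ref{as:aux}.
\end{theorem}

Part (a) says that the auxiliary variable can be used only by comparing its associations with the two outcomes. Part (b) recovers the proximal bridge equation without postulating an exclusion restriction or a completeness condition. Conditions of that kind are still needed to argue that the formula is correct in a given study.

\section{Conclusion and Discussion}
\label{sec:conc}

Under Assumptions~\ref{as:sel}--\ref{as:cont}, an analyst who has a real outcome without natural units, and who wants to use the experiment, has two options: latent unconfoundedness and quantile-quantile equi-confounding. For categorical rational rules, under the conditions of Sections~\ref{sec:cat} and \ref{sec:proxy}, refutable assumptions add control outcome calibration, and an auxiliary variable adds proximal data fusion.

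The results also show what other proposals give up. A nontrivial weighted average of Examples~\ref{ex:lu} and \ref{ex:qq} is continuous, so it must violate Assumption~\ref{as:sel} or \ref{as:hor}. Odds-ratio equi-confounding \citep{tchetgen2024} takes $dR/d\nu$ proportional to $dQ/d\mu$. This is not affine in $Q$, so it does not have the form required by Proposition~\ref{prop:bridge}. Transport by the Brenier map, as in \citet{torous2021}, violates Assumption~\ref{as:hor} in dimension two or more, because a product of positive definite matrices need not be symmetric. These may be acceptable costs in an application.

Our theorems do not say which assumption is true. They do not cover rules that combine arms or covariate strata, or that return only a mean. In particular, the bespoke instrument approach of \citet{ghassami2022} is outside their scope. Binary outcomes, refutable assumptions for continuous outcomes, and continuous proxies remain to be classified.

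\begin{thebibliography}{99}\small
\bibitem[Athey et al.(2020)]{athey2020} Athey, S., Chetty, R., and Imbens, G. (2020). Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.
\bibitem[Athey and Imbens(2006)]{athey2006} Athey, S. and Imbens, G. (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica}, 74.
\bibitem[Brown(1966)]{brown1966} Brown, J. R. (1966). Approximation theorems for Markov operators. \emph{Pacific Journal of Mathematics}, 16.
\bibitem[Darsow et al.(1992)]{darsow1992} Darsow, W., Nguyen, B., and Olsen, E. (1992). Copulas and Markov processes. \emph{Illinois Journal of Mathematics}, 36.
\bibitem[Ding and Li(2019)]{ding2019} Ding, P. and Li, F. (2019). A bracketing relationship between difference-in-differences and lagged-dependent-variable adjustment. \emph{Political Analysis}, 27.
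\bibitem[Douglas(1965)]{douglas1965} Douglas, R. G. (1965). Contractive projections on an $L_1$ space. \emph{Pacific Journal of Mathematics}, 15.
\bibitem[Fathi(1978)]{fathi1978} Fathi, A. (1978). Le groupe des transformations de $[0,1]$ qui pr\'eservent la mesure de Lebesgue est un groupe simple. \emph{Israel Journal of Mathematics}, 29.
\bibitem[Fulton and Harris(1991)]{fulton1991} Fulton, W. and Harris, J. (1991). \emph{Representation Theory: A First Course}. Springer.
\bibitem[Ghanem et al.(2022)]{ghanem2022} Ghanem, D., Sant'Anna, P., and W\"uthrich, K. (2022). Selection and parallel trends. arXiv:2203.09001.
\bibitem[Ghassami et al.(2022)]{ghassami2022} Ghassami, A., Liu, C., Yang, A., Richardson, D., Shpitser, I., and Tchetgen Tchetgen, E. (2022). Combining experimental and observational data for identification and estimation of long-term causal effects. arXiv:2201.10743, version of September 2025.
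\bibitem[Gneiting(2011)]{gneiting2011} Gneiting, T. (2011). Making and evaluating point forecasts. \emph{Journal of the American Statistical Association}, 106.
\bibitem[Imbens et al.(2022)]{imbens2022} Imbens, G., Kallus, N., Mao, X., and Wang, Y. (2022). Long-term causal inference under persistent confounding via data combination. arXiv:2202.07234.
\bibitem[Kawato(2026)]{kawato2026} Kawato, K. (2026). What should an experiment measure? Combining a short-term experiment with confounded observational data to identify long-term treatment effects. arXiv:2611.30599.
\bibitem[Miao et al.(2018)]{miao2018} Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105.
\bibitem[Park and Sasaki(2024)]{park2024} Park, Y. and Sasaki, Y. (2024). A bracketing relationship for long-term policy evaluation with combined experimental and observational data. arXiv preprint.
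\bibitem[Rosenblatt(1952)]{rosenblatt1952} Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics}, 23.
\bibitem[Roth and Sant'Anna(2023)]{roth2023} Roth, J. and Sant'Anna, P. (2023). When is parallel trends sensitive to functional form? \emph{Econometrica}, 91.
\bibitem[Schindl et al.(2026)]{schindl2026} Schindl, K., Fry, J., Gunsilius, F., and Wasserman, L. (2026). Parallel trends as a spectrum. arXiv:2610.31978.
\bibitem[Sun and Tchetgen Tchetgen(2025)]{sun2025} Sun, J. and Tchetgen Tchetgen, E. (2025). On a debiased and semiparametric efficient changes-in-changes estimator. arXiv:2507.07228.
\bibitem[Tchetgen Tchetgen(2014)]{tchetgen2014} Tchetgen Tchetgen, E. (2014). The control outcome calibration approach for causal inference with unobserved confounding. \emph{American Journal of Epidemiology}, 179.
\bibitem[Tchetgen Tchetgen et al.(2024)]{tchetgen2024} Tchetgen Tchetgen, E., Park, C., and Richardson, D. (2024). Universal difference-in-differences for causal inference in epidemiology. \emph{Epidemiology}, 35.
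\bibitem[Torous et al.(2021)]{torous2021} Torous, W., Gunsilius, F., and Rigollet, P. (2021). An optimal transport approach to causal inference. arXiv:2108.05858.
\end{thebibliography}

\newpage
\begin{center}{\Large\bf SUPPLEMENTARY MATERIALS}\end{center}
\appendix

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:cont}}

Let $\Gamma(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. Because the marginals are fixed, approximation in $L^1(\mu)$ and $L^1(\nu)$ shows that three modes of convergence coincide on this set: weak convergence, convergence on all measurable rectangles, and convergence on rectangles with sides in a generating algebra. In particular, measure isomorphisms preserve the topology.

A kernel acts on functions by $Hf(m)=\int f(y)H(m,dy)$. We write $Q\otimes H$ for the joint law $Q(dm)H(m,dy)$. The product $*$ corresponds to composition of kernels, so it is associative and separately continuous. Kernels, functions and $\sigma$-algebras are identified modulo $\lambda$-null sets.

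\begin{proof}[Proof of Proposition~\ref{prop:bridge}]
For each $Q\in\cD$, choose $P^Q\in\cC$ with $M$-marginal $Q$. By Assumption~\ref{as:sel}(i), $\Phi(P',Q)=P^Q_Y$ for every $P'\in\cC$. So $\Phi(P',\cdot)$ is the same for all $P'\in\cC$, and $\Phi(P',P'_M)=P'_Y$. Applying (i) to mixtures of $P^{Q_1}$ and $P^{Q_2}$ shows that $\Phi(P,\cdot)$ is affine.

Identify laws with their $\lambda$-densities. Every integrable function is a difference of two strictly positive integrable functions. Hence the affine map extends to a linear map $\Lambda$ on $L^1(\lambda)$ that preserves integrals. If $f\ge0$, then $\Lambda f+\varepsilon\Lambda1\ge0$ for all $\varepsilon>0$, so $\Lambda f\ge0$. On a standard Borel space, a positive integral-preserving operator on $L^1$ is induced by an almost everywhere unique Markov kernel.
\end{proof}

From now on, suppose that Assumptions~\ref{as:sel}--\ref{as:cont} hold, and define
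\[
\Pi(P)=P_M\otimes H_P.
\]
This map sends $\Gamma(\mu,\nu)$ to itself, and $\Pi(P)$ determines $H_P$. Assumption~\ref{as:hor} gives $H_{P*P'}=H_PH_{P'}$, that is,
\begin{equation}
\label{eq:mult}
\Pi(P*P')=\Pi(P)*\Pi(P').
\end{equation}
For a positive $\mu$-density $w$ and a bounded continuous $f$, the integral of $w(m)f(y)$ under $\Pi(P)$ is $\int f\,d\Phi(P,w\mu)$. By linearity in $w$ and Assumption~\ref{as:cont}, $\Pi$ is continuous on each $\Gamma(\mu,\nu)$.

\begin{lemma}
\label{lem:self}
If $H=H_P$, then $H_{Q\otimes H}=H$ for every $Q\in\cD$. In particular, $\Pi\circ\Pi=\Pi$.
\end{lemma}

\begin{proof}
Take a finite Borel partition $(B_j)$ of $\cS$, discard its null cells, and let $0<\varepsilon<1$. The laws $Q_j=(1-\varepsilon)Q(\cdot\mid B_j)+\varepsilon Q$ belong to $\cD$, and $\sum_jQ(B_j)Q_j=Q$. Hence
\[
\widetilde P=\sum_jQ(B_j)P^{Q_j}
\]
belongs to $\cC\cap\Gamma(Q,QH)$, and $\Pi(\widetilde P)=Q\otimes H$.

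Let $B$ be a union of cells and $B'$ a Borel set. The law $P^{Q_j}$ gives mass at least $1-\varepsilon$ to $\{M\in B_j\}$. Its $Y$-marginal is $Q_jH$, which is within $\varepsilon$ of $Q(\cdot\mid B_j)H$ on every set. Summing over $j$ gives
\[
\big|\widetilde P(B\times B')-(Q\otimes H)(B\times B')\big|\le2\varepsilon.
\]
Let $\varepsilon\to0$ along refining partitions that generate the Borel sets. Then $\widetilde P\to Q\otimes H$ in $\Gamma(Q,QH)$, and continuity gives $\Pi(Q\otimes H)=Q\otimes H$. The last claim is the case $Q=P_M$.
\end{proof}

For the next two lemmas, identify $(\cS,\lambda)$ with the unit interval under Lebesgue measure. The semigroup $\Gamma=\Gamma(\lambda,\lambda)$ has an identity $I$, the diagonal coupling. It also has a zero $\Theta=\lambda\otimes\lambda$, meaning that $C*\Theta=\Theta*C=\Theta$ for all $C$. We identify an invertible measure-preserving map $\sigma$ with the coupling carried by its graph. The following lemma is a semigroup counterpart of the simplicity of the group of these maps \citep{fathi1978}, though its proof does not use that result.

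\begin{lemma}
\label{lem:zero}
Let $\cN\subset\Gamma$ be a closed set, stable under $*$ and under all conjugations $C\mapsto\sigma^{-1}*C*\sigma$. If $\cN$ contains some $C\ne I$, then $\Theta\in\cN$.
\end{lemma}

\begin{proof}
Divide the interval into $n$ equal cells $B_1,\dots,B_n$, with $n$ a power of two, and put $c_{ij}=C(B_i\times B_j)$. Each row and column of $(c_{ij})$ sums to $1/n$. The traces $t_n=\sum_ic_{ii}$ decrease to the mass $t$ that $C$ gives to the diagonal. Since $C\neq I$, we have $t<1$.

Let $\tau$ be a uniformly random permutation of $\{1,\dots,n\}$. Translating each $B_i$ onto $B_{\tau(i)}$ in both coordinates produces a conjugate $C^\tau\in\cN$. For fixed dyadic intervals $B,B'$ and large $n$,
\[
C^\tau(B\times B')=\sum_{i,j}c_{ij}\,1\{B_{\tau(i)}\subset B\}\,1\{B_{\tau(j)}\subset B'\}.
\]
The values of $\tau$ at four or fewer distinct indices are within $6/n$, in total variation, of independent uniform draws. The mean of this sum is therefore
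\[
t_n\lambda(B\cap B')+(1-t_n)\lambda(B)\lambda(B')+O(1/n).
\]
Its variance is $O(1/n)$. Indeed, the pairs $(i,j),(i',j')$ that share an index have total weight $\sum c_{ij}c_{i'j'}\le4/n$, and for all other pairs the covariance of the indicator products is $O(1/n)$.

Apply Chebyshev's inequality to finitely many dyadic rectangles at a time. A diagonal argument gives a sequence of conjugates converging to $tI+(1-t)\Theta$, which is thus in $\cN$. Its $j$th power is $t^jI+(1-t^j)\Theta$, and this converges to $\Theta$.
\end{proof}

\begin{lemma}
\label{lem:dich}
Either $\Pi(P)=P$ for all $P\in\cP$, or $\Pi$ is constant on every $\Gamma(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $\cN=\{C\in\Gamma:\Pi(C)=\Pi(I)\}$. It is closed by continuity, and stable under products and conjugations by \eqref{eq:mult}. If $\cN\ne\{I\}$, Lemma~\ref{lem:zero} gives $\Pi(I)=\Pi(\Theta)$. Then for every $C\in\Gamma$,
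\[
\Pi(C)=\Pi(C)*\Pi(I)=\Pi(C)*\Pi(\Theta)=\Pi(\Theta),
\]
so $\Pi$ is constant on $\Gamma$.

Suppose instead that $\cN=\{I\}$. For an invertible measure-preserving $\sigma$, Lemma~\ref{lem:self} and \eqref{eq:mult} give
\[
\Pi\big(\Pi(\sigma)*\sigma^{-1}\big)=\Pi(\sigma)*\Pi(\sigma^{-1})=\Pi(I).
\]
Hence $\Pi(\sigma)*\sigma^{-1}=I$, that is, $\Pi(\sigma)=\sigma$. Such maps are dense in $\Gamma$ \citep{brown1966}: one matches $C$ on all $B_i\times B_j$ by translating a piece of length $c_{ij}$ from $B_i$ into $B_j$. So $\Pi$ is the identity on $\Gamma$.

For general marginals, choose measure isomorphisms $\sigma_\mu\in\Gamma(\lambda,\mu)$. The map $P\mapsto\bar P=\sigma_\mu*P*\sigma_\nu^{-1}$ is a bijection from $\Gamma(\mu,\nu)$ to $\Gamma$. By \eqref{eq:mult}, $\Pi(P)=\Pi(P')$ if and only if $\Pi(\bar P)=\Pi(\bar P')$. In the first case, $\Pi$ is therefore constant on $\Gamma(\mu,\nu)$. In the second it is injective there, and $\Pi(\Pi(P))=\Pi(P)$ gives $\Pi(P)=P$.
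\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} The first alternative of Lemma~\ref{lem:dich} is latent unconfoundedness. In the second, $H_P$ depends only on the marginals, and we write it as $H_{\mu\nu}$. By Proposition~\ref{prop:bridge}, \eqref{eq:mult} and Lemma~\ref{lem:self}, for all $\mu,\nu,\xi,Q\in\cD$,
\begin{equation}
\label{eq:three}
\mu H_{\mu\nu}=\nu,\qquad H_{\mu\nu}H_{\nu\xi}=H_{\mu\xi},\qquad H_{Q,\,QH_{\mu\nu}}=H_{\mu\nu}.
\end{equation}

We first construct the score. The operator $H_{\mu\mu}$ is a contractive projection on $L^1(\mu)$ that fixes constants. Every such operator is the $\mu$-conditional expectation given some $\sigma$-algebra $\cF_\mu$ \citep{douglas1965}. The last two identities in \eqref{eq:three} give $H_{\mu\mu}=H_{QQ}H_{\mu\mu}$, so $\cF_\mu\subset\cF_Q$. By symmetry, all these $\sigma$-algebras equal a single $\cF$. Modulo null sets, $\cF$ is countably generated, hence generated by a Borel map $s:\cS\to[0,1]$.

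Next we construct the transformations. Let $B\in\cF$ and $f=H_{\mu\nu}1_B$. Then $0\le f\le1$, and $f$ is $\cF$-measurable because $H_{\mu\nu}=H_{\mu\mu}H_{\mu\nu}$. Also $H_{\nu\mu}f=H_{\nu\nu}1_B=1_B$. Jensen's inequality gives
\[
\nu(B)=\int(H_{\nu\mu}f)^2\,d\nu\le\int f^2\,d\mu\le\int f\,d\mu=\nu(B),
\]
so $f$ is an indicator. Apply this to the sets $\{s\le t\}$ with $t$ rational. It follows that under $H_{\mu\nu}(m,\cdot)$ the score is almost surely constant, with a value of the form $T_{\mu\nu}(s(m))$ for a Borel map $T_{\mu\nu}$. The identity $H_{\mu\nu}=H_{\mu\nu}H_{\nu\nu}$ now yields \eqref{eq:equi}.

Let $\cG=\{T_{\mu\nu}:\mu,\nu\in\cD\}$. By \eqref{eq:three}, $T_{\mu\nu}$ carries $s_\#\mu$ to $s_\#\nu$, and $T_{\nu\xi}\circ T_{\mu\nu}=T_{\mu\xi}$. Since $T_{\mu\mu}$ is the identity, each $T_{\mu\nu}$ is invertible and preserves null sets. The last identity in \eqref{eq:three} allows any member of $\cG$ to be written with any prescribed first index. So $\cG$ is closed under composition and is a group.

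For uniqueness, it suffices to show that a member $T_{\mu\nu}$ fixing a law $\alpha$ equivalent to $s_\#\lambda$ is the identity. Put $Q=\int\nu(\cdot\mid s=t)\,\alpha(dt)$, which belongs to $\cD$. By \eqref{eq:equi}, $QH_{\mu\nu}=Q$. Then \eqref{eq:three} gives $H_{\mu\nu}=H_{QQ}$, so $T_{\mu\nu}$ is the identity.

\emph{Sufficiency.} For latent unconfoundedness, take $\cC=\{Q\otimes H_P:Q\in\cD\}$, where $H_P$ is the conditional law of $Y$ given $M$. Horizon consistency is the Chapman--Kolmogorov equation. Continuity holds because $\int f\,d\Phi(P,Q)=\E_P[w(M)f(Y)]$, where $w=dQ/d\mu$ is a fixed integrable function.

For an equi-confounding rule, take $\cC=\{P'\in\cP:P'_Y=P'_MH_{\mu\nu}\}$. This set is convex, contains $P$, and contains $Q\otimes H_{\mu\nu}$ for every $Q\in\cD$. Each member has the same conditional law of $Y$ given $s(Y)$ as $P$. By uniqueness in $\cG$, it also has the same transformation, and hence the same bridge. This proves Assumption~\ref{as:sel}. Uniqueness also gives $T_{\nu\xi}\circ T_{\mu\nu}=T_{\mu\xi}$, which implies Assumption~\ref{as:hor}. Assumption~\ref{as:cont} holds because the rule is constant on $\Gamma(\mu,\nu)$.
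\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ord}]
The listed rules have the stated invariances. For the converses, it suffices to consider an equi-confounding rule. Let $\cF$ be the $\sigma$-algebra generated by its score. If $\cF$ is trivial, the rule makes no correction, so suppose that it is not.

(a) For an increasing recoding $g$, invariance gives
\begin{equation}
\label{eq:inv}
H_{\mu,\,g_\#\mu}f=\E_\mu[f\circ g\mid\cF].
\end{equation}
If $f=1_B$ with $B\in\cF$, the left side is an indicator. An indicator whose conditional expectation is an indicator equals that conditional expectation. Thus $g^{-1}(B)\in\cF$.

Choose $B\in\cF$ with $0<\lambda(B)<1$. Let $v$ and $v'$ be Lebesgue density points of $B$ and of its complement. Exchanging the two sets if necessary, assume $v<v'$. Fix $t\in\R$ and a large $n$. Take an increasing piecewise linear recoding $g$ that maps $[-n,t-1/n]$ and $[t+1/n,n]$ affinely onto intervals of length $\varepsilon$ centered at $v$ and $v'$. As $\varepsilon\to0$ and then $n\to\infty$, the set $g^{-1}(B)$ converges in $\lambda$-measure to $(-\infty,t)$. Hence $\cF$ contains all Borel sets, and \eqref{eq:inv} becomes $H_{\mu,g_\#\mu}f=f\circ g$. Taking $g=F_\nu^{-1}\circ F_\mu$ gives the quantile-quantile rule.

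(b) Identify $(\cS,\lambda)$ with $\R$ under a Gaussian law by a Borel isomorphism. The preceding argument makes the rule quantile-quantile. That rule is not invariant under $y\mapsto-y$: when $\mu=\nu$ is symmetric, it returns $Q$ both before and after the reflection.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:dense}]
Laws with positive joint densities are dense in $\Gamma(\mu,\nu)$: replace $P$ by a multiple of $\mu\otimes\nu$ on each rectangle of a fine partition, and mix in a little of $\mu\otimes\nu$. Affinity in $Q$ and the identity $\Phi(P,\mu)=\nu$ pass to limits, so $\Pi$ is defined and continuous on all of $\Gamma(\mu,\nu)$. Identity \eqref{eq:mult} passes to limits one factor at a time, and $\Pi\circ\Pi=\Pi$ passes to limits as well. The only other use of Assumption~\ref{as:sel} is the last identity in \eqref{eq:three}, for which one may take $P=\mu\otimes\nu$.
\end{proof}

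\subsection{Proofs of Section~\ref{sec:cat}}

Let $e_M$ and $e_Y$ be the row vectors of indicators of the first $d$ categories, with means $\mu,\nu\in\R^d$. Put
\[
D(\mu)=\operatorname{diag}(\mu)-\mu^\top\mu,\qquad
\Sigma=\E[e_M^\top e_Y]-\mu^\top\nu,\qquad C=D(\mu)^{-1}\Sigma.
\]
Both $(\mu,\nu,\Sigma)$ and $(\mu,\nu,C)$ are rational coordinates for positive laws. For fixed marginals, $P$ is affine in $C$. Since $\E[e_Y\mid M]=\nu+(e_M-\mu)C$, the Markov product multiplies the matrices $C$.

A rational rule can be written $R=\nu+(Q-\mu)b$, with a rational $d\times d$ \emph{slope} $b=b(\mu,\nu,C)$. Latent unconfoundedness is $b=C$. Horizon consistency says that slopes multiply. It holds on a nonempty open set of coordinates, and therefore as an identity of rational functions. The next lemma solves this identity, in a form that also serves Section~\ref{sec:proxy}.

\begin{lemma}
\label{lem:rep}
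Let $x,x'$ range over an affine space and $g$ over $\GL_d^{\,l}$. Let $b(x,x',g)$ be a real rational $d\times d$ matrix function with
\[
b(x,x',g)\,b(x',x'',g')=b(x,x'',gg').
\]
Then $b(x,x',g)=L(x)\rho(g)K(x')$, where $\rho$ is a rational representation of $\GL_d^{\,l}$ of dimension $r\le d$, and $L,K$ are rational with $K(x)L(x)=I_r$.
\end{lemma}

\begin{proof}
Work over $\mathbb C$, and let $q$ be a common denominator of $b$. The points $x$ for which neither $q(x,\cdot,\cdot)$ nor $q(\cdot,x,\cdot)$ vanishes identically form a nonempty Zariski-open set $\Omega$. Given $x,x''\in\Omega$ and any $g$, choose $x',g'$ such that both factors in $b(x,x',gg'^{-1})\,b(x',x'',g')$ are defined. This product shows that $b$ is regular at $(x,x'',g)$. So $b$ is regular, and the identity holds, on all of $\Omega$ and the whole group.

Fix a real $x_0\in\Omega$. The matrix $b(x_0,x_0,I)$ is idempotent. If its rank is $r$, write it as $L_0K_0$ with $K_0L_0=I_r$. Set
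\[
L(x)=b(x,x_0,I)L_0,\qquad\rho(g)=K_0\,b(x_0,x_0,g)L_0,\qquad K(x)=K_0\,b(x_0,x,I).
\]
The assumed identity gives $\rho(g)\rho(g')=\rho(gg')$, $\rho(I)=K(x)L(x)=I_r$, and the factorization.
\end{proof}

We use the following standard facts \citep[Lecture 15]{fulton1991}. For $d\ge2$, a nontrivial rational representation of $\SL_d$ has dimension at least $d$. In dimension $d$ it is the standard representation or its dual, both absolutely irreducible. Consequently, after a real change of basis, a rational representation of $\GL_d$ of dimension $r\le d$ has one of the forms
\[
\text{(I)}\quad\rho(C)=\operatorname{diag}\big((\det C)^{j_1},\dots,(\det C)^{j_r}\big),
\qquad
\text{(II)}\quad\rho(C)=(\det C)^jC\ \text{ or }\ (\det C)^jC^{-\top},
\]
with integer exponents. In form (II), $\rho$ is homogeneous of degree $\kappa=jd\pm1$, which is nonzero because $d\ge2$. Its differential is invertible on traceless matrices and on scalar matrices, so $\rho$ is a local diffeomorphism of $\GL_d$.

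\begin{proof}[Proof of Theorem~\ref{thm:cat}]
Apply Lemma~\ref{lem:rep} with $l=1$. We work near a positive law at which $C$ is invertible and $L,K$ are defined at both marginals. An identity of rational functions proved there holds identically.

\emph{Form (I).} Fix the marginals. For small $t\neq0$, the matrices
\begin{equation}
\label{eq:mid}
C\qquad\text{and}\qquad C\operatorname{diag}\big(1+t,(1+t)^{-1},1,\dots,1\big)
\end{equation}
have the same determinant, and hence the same bridge. By pooling, their midpoint has this bridge too. Its determinant is $\det C$ times $(2+t)^2/(4+4t)>1$. Since $\rho(C)=K(\mu)\,b\,L(\nu)$ is determined by the bridge, all the exponents $j_i$ vanish. This is case (c).

\emph{Form (II).} Now $b=L(\mu)\rho(C)L(\nu)^{-1}$, and $(\mu,\nu,b)$ are local analytic coordinates. Write $\Sigma=\Psi(\mu,\nu,b)$. Homogeneity gives
\begin{equation}
\label{eq:hom}
\Psi(\mu,\nu,tb)=t^{1/\kappa}\,\Psi(\mu,\nu,b)\qquad\text{for $t$ near }1.
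\end{equation}
The nearby laws with the same bridge as $(\mu,\nu,b)$ are exactly the laws $P^\delta$ with coordinates $(\mu+\delta,\nu+\delta b,b)$, for small $\delta\in\R^d$. By pooling, a mixture of two of them is another one, and its $M$-marginal determines which. So $\delta\mapsto P^\delta$ is affine. The leading $d\times d$ block of $P^\delta$ is
\[
\Psi(\mu+\delta,\nu+\delta b,b)+(\mu+\delta)^\top(\nu+\delta b).
\]
Its second derivative at zero vanishes in every direction $\delta$. With subscripts denoting derivatives,
\begin{equation}
\label{eq:second}
\Psi_{\mu\mu}[\delta,\delta]+2\Psi_{\mu\nu}[\delta,\delta b]+\Psi_{\nu\nu}[\delta b,\delta b]=-2\,\delta^\top\delta\,b.
\end{equation}
This holds on an open set of $(\mu,\nu,b)$. Replace $b$ by $tb$. By \eqref{eq:hom}, the three terms on the left are multiplied by $t^{1/\kappa}$, $t^{1+1/\kappa}$ and $t^{2+1/\kappa}$. The right side is multiplied by $t$, and is nonzero for $\delta\ne0$. Distinct powers of $t$ are linearly independent, so $\kappa=1$ or $\kappa=-1$.

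Suppose $\kappa=1$. Then $\rho(C)=C$, or else $d=2$ and $\rho(C)=(\det C)C^{-\top}$. The latter is conjugate to $C$ by a fixed rotation, so we may take $\rho(C)=C$. Hence $\Psi=V(\mu)\,b\,L(\nu)$ with $V=DL^{-1}$. The coefficient of $t$ in \eqref{eq:second} gives
\[
V''(\mu)[\delta,\delta]\;b\,L(\nu)=-2\,\delta^\top\delta\,b.
\]
Both sides are linear in $b$, so this holds for every matrix $b$. Taking $b=I$ gives $V''(\mu)[\delta,\delta]=-2\delta^\top\delta\,L(\nu)^{-1}$. The left side does not involve $\nu$, so $L$ is constant. Substituting back gives $L^{-1}bL=b$ for all $b$, so $L$ is scalar. The slope is therefore $C$, which is case (a).

Suppose $\kappa=-1$. Let $P^\top$ be $P$ with the two outcomes exchanged, and consider the rational rule $\widetilde H(P)=H(P^\top)^{-1}$. It is horizon-consistent, because a reversed Markov chain is Markov. It satisfies pooling near the laws under consideration, which is all that was used above. Its slope is a local diffeomorphism in $\Sigma$, homogeneous of degree one. So it has form (II) with $\kappa=1$, and it is latent unconfoundedness. Thus $H$ is the rule in case (b).

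Conversely, fixing either conditional law, or fixing $\nu-\mu LK$ for constant $L$ and $K$, imposes affine constraints on $P$. This gives pooling. Horizon consistency follows from the forward and backward Chapman--Kolmogorov equations in cases (a) and (b), and from $KL=I_r$ in case (c).
\end{proof}

\subsection{Proofs of Section~\ref{sec:proxy}}

\begin{proof}[Proof of Theorem~\ref{thm:proxy}]
(a) Use as coordinates the law $\zeta$ of $Z$ and the coordinates $(\mu_z,\nu_z,C_z)$ of the law of $(M,Y)$ given $Z=z$. Under $M\independent Y\mid(M',Z)$, the matrices $C_z$ multiply separately. For each $\zeta$ outside a proper algebraic set, Lemma~\ref{lem:rep} applies with $l=k$, $x=(\mu_z)_z$ and $x'=(\nu_z)_z$. It gives a representation $\rho_\zeta$ of $\GL_d^{\,k}$ of dimension at most $d$.

For each $z$, consider the statement that $H$ is unchanged when $C_z$ is multiplied on the right by an element of $\SL_d$. This is an identity of rational functions. By Assumption~\ref{as:aux}(ii), it holds for every $z$ or for none. If it holds for none, then for generic $\zeta$ each of the $k$ copies of $\SL_d$ acts nontrivially in $\rho_\zeta$. The first copy then acts absolutely irreducibly. The second commutes with it, so it acts by scalars by Schur's lemma, and hence trivially. This is a contradiction.

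Thus $\rho_\zeta$ factors through the determinants. It is a rational representation of a split torus, so after a change of basis it is diagonal, with entries that are monomials in the $\det C_z$. Fix $J$, $J'$ and all but one of the $C_z$, and apply the midpoint argument \eqref{eq:mid} to the remaining one. All exponents vanish. Hence $H$ does not depend on the $C_z$, and is a rational function $H(J,J')$.

(b) In this part, $\mu$ and $\nu$ denote full probability vectors when they multiply $k\times k$ matrices. For positive invertible $J$ and a positive stochastic matrix $W$, the law $J(z,m)W(m,y)$ satisfies $Z\independent Y\mid M$ and has margins $(J,JW)$. These margins form an open subset of all possible pairs $(J,J')$. By Assumption~\ref{as:aux}(iii), $H(J,JW)$ depends only on $W$ and on $\mu=\mathbf 1^\top J$. So, identically,
\[
H(J,J')=H_0(\mu,J^{-1}J'),
\]
where $H_0(\mu,W)$ is a rational rule for the two-variable law $\mu\otimes W$. It is horizon-consistent by Assumption~\ref{as:aux}(i). By Lemma~\ref{lem:rep}, it has form (I) or (II).

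In form (I), fix $J$ and $\nu$. The law $J(z,m)W(m,y)$ is affine in the coordinate $C$ of $\mu\otimes W$. The argument at \eqref{eq:mid} shows that all exponents vanish. The rule then ignores $Z$ and has the form in Theorem~\ref{thm:cat}(c).

In form (II), fix a generic positive pair $(J_0,W_0)$, with bridge $H_*$. As in the proof of Theorem~\ref{thm:cat}, the equation $H_0(\mu,W)=H_*$ has a locally unique analytic solution $W=W(\mu)$ for each nearby $\mu$. The nearby margins with bridge $H_*$ therefore form the graph of
\[
J\longmapsto J\,W(\mathbf 1^\top J).
\]
Mixing laws mixes their margins, so pooling makes this map affine. If a matrix $\Delta$ has zero column sums, the derivative in the direction $\Delta$ is $\Delta W(\mu)$, and this cannot depend on $\mu$. The first row of $\Delta$ is arbitrary, so $W(\mu)=W_0$ for all nearby $\mu$. Definition~\ref{def:rat} then gives $\mu H_*=\mu W_0$ on an open subset of the simplex, whence $H_*=W_0$. Thus $H=J^{-1}J'$ on an open set, and so identically.

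Finally, consider the proximal rule. It satisfies pooling because the equation $JH=J'$ is linear in $P$. It satisfies Assumption~\ref{as:aux}(i) because $(J^{-1}J')(J'^{-1}J'')=J^{-1}J''$. A common permutation of the rows of $J$ and $J'$ cancels, which gives (ii). If $Z\independent Y\mid M$, then $J^{-1}J'$ is the conditional law of $Y$ given $M$, which gives (iii).
\end{proof}

\end{document}
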